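# ON THE NUMBER OF STATIONARY POINTS OF A SECOND-DEGREE POLYNOMIAL ON A CLOSED MANIFOLD

Claude

*Autonomous unpublished manuscript*

## 1. The problem

Let $M$ be a compact connected $C^\infty$ submanifold of $\mathbb R^n$, without boundary and of dimension $d\ge1$. Let $\mathcal P$ be the space of real polynomials of degree at most two on $\mathbb R^n$. A stationary point on $M$ is *nondegenerate* if the Hessian along $M$ is nonsingular there. Put

$$N(M)=\sup_{\Phi\in\mathcal P}\#\{\text{nondegenerate stationary points of }\Phi\text{ on }M\}.\tag{1.1}$$

By (8.1), any finite number of such points can be given distinct stationary values by a small change in $\Phi$.

Forsythe and Golub [8] analyzed the stationary values when $M$ is the unit sphere of $\mathbb R^n$. For real data their theorem gives $N(M)=2n$. Hence $N(M)=2d+2$ for every *ellipsoid*, by which we mean the image of the sphere $S^d$ under an injective affine map. Our question is:

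$$\text{how small can }N(M)\text{ be when }M\text{ is not an ellipsoid?}\tag{1.2}$$

The answer, Theorem (6.1), is exactly $4d+2$. Thus every smooth deformation of the sphere which leaves the class of ellipsoids, however slightly, raises the bound $2n$ to at least $4n-2$. A convex cubic hypersurface of revolution attains $4n-2$.

In §7 we show that the loss is usually far greater. If a hypersurface is locally a graph whose cubic Taylor term cannot be written with fewer than $h$ products of a linear and a quadratic form, then $N(M)\ge e^{ch}$, for an absolute constant $c>0$. Consequently $N(M)$ is at least exponential in $d$ for an open dense set of hypersurfaces.

Chern and Lashof [4] characterized convex hypersurfaces by the stationary points of linear functions. Nomizu and Rodríguez [11] characterized spheres, among compact submanifolds, by those of squared distances. For a fixed number of quadratic constraints, Barvinok [3] and Nie and Ranestad [10] give polynomial upper bounds on Betti numbers and on generic numbers of stationary points, respectively. Degtyarev, Itenberg, and Kharlamov [6] show that an intersection of three quadrics can have quadratically many components. Exponentially many real stationary points on the sphere are known for Gaussian random cubic forms [2], and for the special forms constructed by Kozhasov [9].

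We know of no earlier answer to (1.2). Three features separate our results from this work.

(a) We determine the second smallest value of the count, as well as the manifolds giving the smallest.

(b) The answer to (1.2) requires no algebraicity, convexity, or genericity, and holds in every codimension.

(c) The bound $e^{ch}$ holds for each individual cubic form.

The following terms will be used. We write $f=O_k$ at $p$ if all derivatives of $f|_M$ of order less than $k$ vanish at $p$. A *cubic term at $p$* is the third-degree Taylor form on $T_pM$ of any $F\in\mathcal P$ with $F=O_3$ at $p$.

DEFINITION. A point $p\in M$ is *elliptic* if there are affine functions $u=(u_1,\dots,u_d)$ and $z$, vanishing at $p$, such that $u$ is a coordinate system on $M$ near $p$ and

$$z=|u|^2+O_3.\tag{1.3}$$

The elliptic points form an open set. It is not empty, since it contains any point of $M$ farthest from the origin. Some elementary lemmas are postponed to §8.

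## 2. Cubic forms on the sphere

Let $C$ be a real cubic form on $\mathbb R^d$. Denote by $\nu(C)$ the greatest number of nondegenerate stationary points of $C+q$ on $S^{d-1}$, as $q$ runs over polynomials of degree at most two. The sign $\equiv$ means congruence modulo $|u|^2=\sum u_i^2$. Congruent cubic forms differ by a linear function on the sphere, and so have the same $\nu$. A *cube* is the cube of a real linear form, possibly zero.

(2.1) THEOREM. *Let $d\ge2$. If $C\not\equiv0$, then $\nu(C)\ge4d-2$. If $C$ is not congruent to a cube, then $\nu(C)\ge4d$.*

*Proof.* As in [9], we perturb functions having whole spheres of stationary points. We treat three types of form, and then show that there are no others.

*Case 1. $C\equiv t^3$, $t\ne0$.* After scaling, take orthonormal coordinates $(t,y)$. On the sphere, $t^3-\frac34t$ has two nondegenerate stationary poles and two nondegenerate stationary spheres $t=\pm\frac12$. Add a small multiple of $\sum jy_j^2$. By (8.1),

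$$\nu(C)\ge2+4(d-1)=4d-2.$$

When $d=2$ this is the only case. Indeed, on the circle any cubic form is a multiple of $\cos^3(\theta-\theta_0)$ plus a linear form. Assume henceforth that $d\ge3$.

*Case 2. $C\equiv t^2s$, with $t,s$ independent.* Split $\mathbb R^d$ orthogonally into the plane on which $t,s$ depend and a complement with orthonormal coordinates $y$. The function

$$\phi=t^2s-\varepsilon s^2-\varepsilon^2s$$

has exactly three stationary points in the plane, namely $(t,s)=(\pm\varepsilon,0)$ and $(0,-\varepsilon/2)$. They are nondegenerate, and for small $\varepsilon>0$ they give three nondegenerate stationary $(d-3)$-spheres in $S^{d-1}$.

On the circle $y=0$, the form $t^2s$ is stationary at its two double zeros and in each of the four arcs between its zeros. These six points are nondegenerate, since the derivative is a trigonometric polynomial of degree three. They persist for $\phi$. They are also nondegenerate in the $y$-directions, because the plane gradient of $\phi$, and hence the Lagrange multiplier, is nonzero there. Adding a small multiple of $\sum jy_j^2$ gives

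$$\nu(C)\ge6+6(d-2)\ge4d.$$

*Case 3. The divisor $\Delta$ cut by $C$ on the complex projective quadric $X=\{\sum u_i^2=0\}$ has no multiple component.*

First let $d=3$. Then $\Delta$ consists of three conjugate pairs of points. Joining each pair by a real line shows that $C\equiv l_1l_2l_3$, with pairwise independent real linear forms $l_i$. Choose small $a_i$ so that the three circles $l_i=a_i$ on $S^2$ have no common point. They cross in six points and bound eight regions. The product $\prod(l_i-a_i)$ has a nondegenerate saddle at each crossing and an extremum in each region. By (8.2), $\nu(C)\ge14$.

For general $d=3k+r$, $0\le r\le2$, decompose $\mathbb R^d$ orthogonally into $k$ spaces of dimension three and one of dimension $r$. Call the nonzero summands $V_j$. The function $\sum j|u_{V_j}|^2$ has their unit spheres as nondegenerate stationary manifolds. Perturbing it by a small multiple of $C+\sum q_j(u_{V_j})$ shows that

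$$\nu(C)\ge\sum_j\nu(C|_{V_j}).\tag{2.2}$$

By Bertini's theorem, a general real three-dimensional subspace cuts $\Delta$ in six distinct points. Also $C|_V\not\equiv0$ for a general real two-dimensional $V$: one such $V$ is spanned by the real and imaginary parts of a point of $X$ outside $\Delta$. A general rotation of the decomposition meets all these conditions at once. For $r=0,1,2$, the right side of (2.2) is therefore at least $14k$, $14k+2$, $14k+6$, respectively. Each is at least $4d$.

It remains to suppose that $\Delta$ has multiple components. Let $R$ be their sum, each taken once. Since $\deg\Delta=6$, we have $\deg R\le3$. Since $R$ is invariant under conjugation and has no real points, its degree is even. Thus $\deg R=2$.

Now $R$ is a hyperplane section. For $d=3$ this is clear. For $d=4$ we have $X=\mathbb P^1\times\mathbb P^1$, and $2R\le\Delta$ forces the bidegree $(1,1)$. For $d\ge5$ it follows from Klein's theorem that every effective divisor on a smooth quadric of dimension at least three is cut out by a form. The effective divisor $\Delta-2R$ lies in the hyperplane class, and so is a hyperplane section too. Both hyperplanes are real. Hence $C\equiv t^2s$, and Case 1 or Case 2 applies.

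## 3. General case: reduction to cubes

Throughout §3 and §4 we assume, in order to reach a contradiction, that

$$M\text{ is not an ellipsoid, and }N(M)<4d+2.\tag{3.1}$$

Fix a component $U$ of the set of elliptic points. The term *convex type* is defined in (8.5).

(3.2) LEMMA. *The set $U$ is not contained in a quadric of convex type in an affine subspace of dimension $d+1$.*

*Proof.* Suppose it lies in such a quadric $\{F=0\}$ of the subspace $A$. Extend $F$ to an element of $\mathcal P$, and let $p\in\overline U$. By continuity, $F$ and the affine equations of $A$ are $O_3$ at $p$. Hence $T_pM$ is the tangent space of the quadric. The affine function $dF_p(x-p)$ has on $M$ the definite Hessian $-d^2F|_{T_pM}$, so $p$ is elliptic. Thus $U$ is closed as well as open, and $M=U$ is a compact component of the quadric. By (8.5) it is an ellipsoid, contrary to (3.1).

(3.3) LEMMA. *We have $d\ge2$.*

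*Proof.* Let $d=1$. At an elliptic point, $1,u,u^2,uz,z^2$ vanish to the exact orders $0,1,2,3,4$.

Suppose that $F=au^5+O_6$ at such a point, with $F\in\mathcal P$ and $a\ne0$. For a polynomial $q$ of degree at most two, put

$$\Phi_\delta=F+\delta^5q(u/\delta,z/\delta^2).$$

With $u=\delta Y$, the function $\delta^{-5}\Phi_\delta$ tends to $aY^5+q(Y,Y^2)$ as $\delta\to0$. Here and below, such limits hold in $C^2$ on compact sets, by Taylor's formula. We can choose $q$ so that the limit has four nondegenerate stationary points. Also $\Phi_\delta\to F$, which takes both signs on $M$. Then (8.2) gives $N(M)\ge6$, contrary to (3.1).

It follows that on $U$ the fifth derivative of $\Phi\in\mathcal P$ is determined by its derivatives of orders $0,\dots,4$. So all members of $\mathcal P$ satisfy one smooth linear differential equation of order five, and any which is $O_5$ at a point $p\in U$ vanishes on $U$.

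Apply this to $\eta^2$, for each affine $\eta$ which is $O_3$ at $p$. We find that $U$ lies in a plane with coordinates $u,z$. Apply it next to $z-u^2-auz-bz^2$, with $a,b$ chosen to make this $O_5$. The result contradicts (3.2).

(3.4) LEMMA. *If $C$ is a cubic term at an elliptic point $p$, then $N(M)\ge\nu(C)+2$. If the function $z$ in (1.3) takes both signs on $M$, then $N(M)\ge\nu(C)+4$.*

*Proof.* The function $|u|^4-2|u|^2$ is stationary at the origin and on the unit sphere. By (8.1), for suitable $q$ and small $\varepsilon$,

$$P(u)=|u|^4-2|u|^2+\varepsilon\,(C(u)+q(u))$$

has at least $\nu(C)+1$ nondegenerate stationary points. Take $F\in\mathcal P$ with $F=C+O_4$, and set

$$\Phi_\delta=z^2-2\delta^2|u|^2+\varepsilon\delta F+\varepsilon\delta^4q(u/\delta).$$

On $M$ we have $\delta^{-4}\Phi_\delta(\delta u)\to P(u)$. Thus $\Phi_\delta$ has $\nu(C)+1$ nondegenerate stationary points tending to $p$. Meanwhile $\Phi_\delta\to z^2$. For small $a>0$, the set $\{|z|>a\}$ is a trap for $z^2$ in the sense of (8.2). This proves the first assertion.

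Suppose $z$ takes both signs. Since $M\setminus\{p\}$ is connected, $z$ has a zero besides the isolated zero $p$. For small $a$ there are then three disjoint traps: $\{z>a\}$, $\{z<-a\}$, and $\{|z|<a\}$ with the component containing $p$ removed. This proves the second assertion.

(3.5) THEOREM. *Under (3.1), $M$ is a hypersurface in an affine subspace. Every cubic term at an elliptic point is congruent to a cube, and at least one is not congruent to zero.*

*Proof.* Every such term is congruent to a cube, by (2.1) and (3.4).

We claim that, if an affine function $z'$ equals $Q(u)+O_3$ at an elliptic point, with $Q$ a quadratic form, then $Q\equiv0$. Suppose not.

If $d\ge3$, then $lQ$ is a cubic term for every linear form $l\ne0$. Hence $lQ\equiv t^3$, where $t\ne0$ because $|u|^2$ is irreducible. The complex zeros of $|u|^2$ in the hyperplane $l=0$ span that hyperplane, and $t$ vanishes on them. So $t$ is proportional to $l$, and $Q$ is congruent to a nonzero multiple of $l^2$. This cannot hold for two independent forms $l$, since $|u|^2$ has rank at least three.

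If $d=2$, subtract a multiple of $z$ to make $Q$ traceless. Then $Q^2$ has eight nondegenerate stationary points on the circle. Repeating the proof of (3.4) with $\Phi_\delta=z^2+\varepsilon z'^2-2\delta^2|u|^2$ gives $N(M)\ge10$. This establishes the claim.

For $p\in U$, let $\mathcal A_p$ be the space of affine functions which are $O_3$ at $p$. By the claim, these spaces form a smooth bundle of rank $n-d-1$. Let $\eta_p$ be a local section, with cubic Taylor form $\eta_3$. By (8.3), its derivative in the direction $v$ is an affine function equal to $-\partial_v\eta_3+O_3$. The claim and (8.4) give $\eta_3=0$, so that the derivative again belongs to $\mathcal A_p$. Hence $\mathcal A_p$ is independent of $p$, and $U$ lies in an affine subspace $A$ of dimension $d+1$.

On $A$ we may use $u,z$ as coordinates. Comparing Taylor coefficients gives:

(3.6) *The polynomials of degree at most two on $A$ which are $O_3$ at $p$ are spanned by $z-|u|^2$, the $zu_i$, and $z^2$.*

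Suppose all cubic terms on $U$ were congruent to zero. The Maschke–Pick–Berwald theorem [12] then places $U$ in a quadric; we include a proof. By (3.6), there is a smooth family $F_p=z-|u|^2+z\,l(u)=f_4+O_5$, with $f_4$ a quartic form. By (8.3), each $\partial_vf_4$ is a cubic term, so (8.4) makes $f_4$ a multiple of $|u|^4$. Subtract a multiple of $z^2$ to obtain $F_p=f_5+O_6$.

A derivative $\dot F$ of this family is $O_4$, and so is a combination of $F$ and $z^2$. Thus $|u|^4$ divides each $\partial_vf_5$. By (8.4), $f_5=0$, whence $\dot F$ is proportional to $F$. The quadric $F_p=0$ is therefore independent of $p$, contradicting (3.2).

So some $p\in U$ has a cubic term $C\not\equiv0$. If $M\not\subset A$, we can add to $z$ an affine function vanishing on $A$ so that $z$ becomes negative somewhere on $M$. Then (2.1) and (3.4) give $N(M)\ge4d+2$. Hence $M\subset A$.

## 4. Special case: every cubic term is congruent to a cube

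We may now take $n=d+1$. For a cube, (2.1) and (3.4) supply only $4d$ points. To obtain the other two, we shall show that a quadric osculates $M$ along a whole ellipsoid of dimension $d-1$. The first step is local.

(4.1) LEMMA. *Let $p_0$ be elliptic, and let $\tau\ne0$ be a linear form on $T_{p_0}M$ such that $\tau^3$ is a cubic term. Then there are $F\in\mathcal P$ and affine functions $t,\mu$, with*

$$t(p_0)=0,\qquad dt|_{T_{p_0}M}=\tau,\qquad\mu(p_0)=1,$$

*such that, on $M$ near $p_0$, the function $\mu F-t^3$ is a smooth multiple of $t^4$.*

*Proof.* The map from a nonzero linear form to its cube modulo $|u|^2$ is an immersion, since $t^2s\equiv0$ implies $s=0$. For $d=2$ it is a local diffeomorphism. For $d\ge3$ it is injective, by the spanning argument in (3.5), and hence by homogeneity an embedding.

By (3.5) and (3.6) we can therefore choose, smoothly for $p$ near $p_0$, affine coordinates $(t,y,z)$ centered at $p$ and a polynomial $F\in\mathcal P$ with

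$$z=t^2+|y|^2+O_3,\qquad F=t^3+f_4+O_5.$$

We scale $z$ so that $t$ can be taken to restrict to $\tau$ at $p_0$. Here $u=(t,y)$, and the subscript $p$ is usually omitted. From (3.6) we obtain two facts. Every cubic term at $p$ has the form $at^3+|u|^2l(u)$, and the members of $\mathcal P$ which are $O_4$ at $p$ are the multiples of $z^2$.

*Step 1. A normal form.* Let a dot denote differentiation with respect to $p$ in a direction $v$. By (8.3),

$$\dot F=3t^2\dot t-\partial_vf_4+O_4.$$

Thus $\dot F-3\dot t(p)t^2$ belongs to $\mathcal P$ and is $O_3$. Inspection of its cubic term shows that $\partial_vf_4$ lies in the ideal generated by $t^2$ and $|y|^2$. Write

$$f_4=D(y)+tE(y)+t^2G(y)+t^3l(u).$$

Then $|y|^2$ divides $G$ and all first derivatives of $D$ and $E$. If $d\ge3$, (8.4) shows that $E=0$ and that $D$ is a multiple of $|y|^4$. The latter is automatic when $d=2$.

Subtract a multiple of $z^2$ from $F$ to make $D=0$. We still have $G=g|y|^2$, and we replace $t$ by $t+gz/3$. The result is

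$$F=t^3w+tE(y)+R,\qquad R=R_5(t,y)+O_6,\tag{4.2}$$

where $w$ is affine, $w(p)=1$, and $R_5$ is a quintic form. Put $K(y)=R_5(0,y)$.

*Step 2. If $d=2$, then $E=K=0$.* Suppose $E=ey^3$ with $e\ne0$. For a polynomial $q$ of degree at most two, put

$$\Phi_\delta=F+\delta^9q(t/\delta^3,y/\delta^2,z/\delta^4),\qquad t=\delta^3T,\quad y=\delta^2Y.$$

Then $\Phi_\delta\to F$, while $\delta^{-9}\Phi_\delta\to T^3+eTY^3+q(T,Y,Y^2)$. After rescaling $Y$, we can make this limit equal to

$$(T-a)(T^2-Y^3-Y^2),\qquad0<a^2<4/27.$$

This is a real deformation of the singularity $E_7$ of the kind used by A'Campo [1]. Its zero set is a nodal cubic together with a line meeting it three times. There are four transversal crossings and three bounded regions. By (8.2), a small linear perturbation has at least seven nondegenerate stationary points.

Suppose instead that $E=0$ and $K=ky^5$ with $k\ne0$. Use

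$$\Phi_\delta=F+\delta^{15}q(t/\delta^5,y/\delta^3,z/\delta^6),\qquad t=\delta^5T,\quad y=\delta^3Y.$$

Again $\Phi_\delta\to F$. The limit of $\delta^{-15}\Phi_\delta$ can be made $T^3-T+P(Y)$, where $P$ is a quintic with five distinct real roots. It has eight nondegenerate stationary points.

In either case $F$ takes both signs, so (8.2) yields a member of $\mathcal P$ which is a Morse function on $M$ with at least nine stationary points. Their number is even, because a closed surface in $\mathbb R^3$ has even Euler characteristic. Hence $N(M)\ge10$, contrary to (3.1).

*Step 3. The derivative of $F$.* We now have $E=0$ for every $d$. Define a one-form $\theta$ by $\theta_p=dt_p|_{T_pM}$. Since $t_p(p)=0$, we have $\dot t(p)=-\theta(v)$. Differentiating (4.2) gives

$$\dot F=3t^2\dot t\,w+t^3\dot w-\partial_vR_5+O_5.$$

So $\dot F+3\theta(v)t^2$ is $O_3$, and its cubic term $at^3+|u|^2l$ is divisible by $t^2$. This forces $l=0$. Consequently

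$$\dot F+3\theta(v)t^2=\alpha(v)F+\gamma(v)z^2$$

for certain one-forms $\alpha,\gamma$. The quartic terms on $t=0$ give

$$\gamma(v)|y|^4=-\partial_vK\qquad\text{when }\theta(v)=0.$$

If $d\ge3$, (8.4) now shows that $K=0$. For $d=2$ we know this already. Thus $\gamma$ is a multiple of $\theta$, and for some smooth function $c$ of $p$,

$$\dot F=\alpha(v)F-3\theta(v)L,\qquad L=t^2-cz^2.\tag{4.3}$$

*Step 4. Integration.* Since $F$ and $L$ are independent, the map $p\mapsto[F_p]$ into the projective space of $\mathcal P$ has constant rank one. By the rank theorem its fibers near $p_0$ are the connected level sets of a submersion $s$, with $s(p_0)=0$. By (4.3), the pencil spanned by $F_p$ and $L_p$ is the tangent line of the image curve. It therefore depends only on $s(p)$.

Regard the members of this pencil as quadratic forms in $d+2$ homogeneous variables. By (3.6), $F_p$ is nonsingular, whereas $L_p$ has rank at most two. The pencil has only finitely many singular members up to scale, so $[L_p]$ is constant on each fiber. In particular, the gradient of $L_p$ vanishes on the entire fiber through $p$.

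If $c(p)\ne0$, that gradient vanishes only where $t_p=z_p=0$, and this set meets $M$ near $p$ in the point $p$ alone. The fiber has dimension $d-1\ge1$. Hence $c=0$, and $t_p$ is constant on each fiber up to scale.

Restrict $F_p,t_p$ to a curve through $p_0$ parametrized by $\sigma=s(p)$. Multiply $F$ by an integrating factor equal to $1$ at $\sigma=0$. We obtain families $F_\sigma,t_\sigma$ with

$$\partial_\sigma F_\sigma=\beta(\sigma)t_\sigma^2,\quad\beta\ne0,\qquad F_{s(x)}(x)=t_{s(x)}(x)=0$$

for $x\in M$ near $p_0$. Write $t_\sigma(x)=(\sigma-s(x))\,b(\sigma,x)$, with $b$ smooth. Then $t_0(x)=-s(x)b(0,x)$, so $b(0,p_0)\ne0$. Moreover,

$$F_0(x)=-\int_0^{s(x)}\beta(\sigma)t_\sigma(x)^2\,d\sigma=-\tfrac13\beta(0)b(0,x)^2s(x)^3+s(x)^4r(x),$$

with $r$ smooth. On $s=0$, the function $b(0,x)$ agrees with the affine function $t_0'=\partial_\sigma t_\sigma|_{\sigma=0}$. With $\mu=3t_0'/\beta(0)$, it follows that $\mu F_0-t_0^3$ is a smooth multiple of $t_0^4$. Finally $\mu(p_0)=1$, because $F_0=t_0^3+O_4$ there. This proves (4.1).

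(4.4) LEMMA. *With $F,t,\mu$ as in (4.1), the component $\Sigma$ of $\{F=t=0\}\subset\mathbb R^n$ through $p_0$ is a $(d-1)$-dimensional ellipsoid contained in $M$. At each of its points, $\mu>0$, $dt|_{TM}\ne0$, and $\mu F-t^3=O_4$.*

*Proof.* By (3.6), both $F$ and its restriction to the hyperplane $t=0$ are of convex type. By (8.5), $\Sigma$ is a connected analytic manifold of dimension $d-1$, along which $dF$ and $dt$ are independent.

Let $Z$ be the closed set of points of $\Sigma\cap M$ at which $F=O_3$ and $\mu F-t^3=O_4$. Let $Z^\circ$ be its interior relative to $\Sigma$. By (4.1), $p_0\in Z^\circ$. We show that every limit $x$ of points of $Z^\circ$ belongs to $Z^\circ$.

Since $x\in Z$, the argument of (3.2) shows that $x$ is elliptic and $T_xM=\ker dF_x$. Hence $dt|_{T_xM}\ne0$. Its cube is the cubic term of $\mu(x)F$, so $\mu(x)\ne0$. Apply (4.1) at $x$ to this linear form, obtaining $F^*,t^*,\mu^*$. In coordinates $(t,y,z)$ at $x$ satisfying (1.3), we must have

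$$t^*=t+az,\qquad F^*=\mu(x)F+cz^2$$

for constants $a,c$.

Near $x$, the set $Z^\circ$ is open in $M\cap\{t=0\}$, since both are manifolds of dimension $d-1$. Hence all derivatives $\partial_t^j\partial_y^\alpha(F|_M)$ with $j\le2$ vanish on $Z^\circ$ near $x$, and so at $x$. The Taylor series of $F|_M$ at $x$ is thus divisible by $t^3$. That of $F^*|_M$ is $t^{*3}$ times a series with constant term $1$. Comparing quartic terms, we see that $t^3$ divides

$$3at^2|u|^2-c|u|^4.$$

Therefore $a=c=0$.

It follows that $\mu(x)\mu^*F-t^3$ is a smooth multiple of $t^4$ on $M$ near $x$. In particular, $M\cap\{t=0\}$ contains a neighborhood of $x$ in $\Sigma$. On $Z^\circ$ near $x$, the cubic terms give $\mu(x)\mu^*=\mu$. By analyticity this holds throughout $\Sigma$. Hence $x\in Z^\circ$.

Since $\Sigma$ is connected, $\Sigma=Z^\circ\subset M$. It is compact, and so by (8.5) an ellipsoid. The function $\mu$ does not vanish on it and equals $1$ at $p_0$.

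(4.5) THEOREM. *Assumption (3.1) is impossible.*

*Proof.* By (3.5), we can apply (4.1) and (4.4). Use coordinates $(t,\omega)$, $\omega\in\Sigma$, on a neighborhood of $\Sigma$ in $M$. There $F=t^3/\mu(\omega)+O(t^4)$. Choose $q\in\mathcal P$ with $2d$ nondegenerate stationary points on the ellipsoid $\Sigma$, and put

$$\Phi_\delta=F-3\delta^2t+\delta^3\Lambda q.$$

With $t=\delta T$,

$$\delta^{-3}\Phi_\delta\to T^3/\mu(\omega)-3T+\Lambda q(\omega).$$

For each $\omega$, the limit has the nondegenerate stationary points $T=\pm\sqrt{\mu(\omega)}$. Eliminating $T$ leaves the two functions $\Lambda q\mp2\sqrt\mu$ on $\Sigma$. For a large fixed $\Lambda$, each has at least $2d$ nondegenerate stationary points.

Thus $\Phi_\delta$ has at least $4d$ nondegenerate stationary points tending to $\Sigma$. Since $F$ vanishes on $\Sigma$ and takes both signs on $M$, (8.2) gives $N(M)\ge4d+2$.

## 5. An extremal hypersurface

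Let $n=d+1$ and $1\le k\le d$. For sufficiently small $\varepsilon>0$, the set

$$M_k=\{x:\ |x|<2,\quad|x|^2+\varepsilon(x_1^3+\dots+x_k^3)=1\}\tag{5.1}$$

is a smooth convex hypersurface, which tends smoothly to the unit sphere as $\varepsilon\to0$.

(5.2) THEOREM. *The hypersurface $M_1$ is not an ellipsoid, and $N(M_1)\le4d+2$.*

*Proof.* Write $x=(t,y_1,\dots,y_d)$ and $\Gamma=|y|^2+\varepsilon t^3+t^2-1$. A meridian of $M_1$ lies on an irreducible cubic curve, and so is not an ellipse.

By (8.1) and a rotation of $y$, it suffices to consider a polynomial $\Phi$ which is a Morse function on $M_1$ and whose part of degree two in $y$ is $\sum a_iy_i^2$, with the $a_i$ distinct and nonzero. Its stationary points are common zeros of

$$\Gamma,\qquad\Phi_{y_i}\Gamma_{y_j}-\Phi_{y_j}\Gamma_{y_i}\quad(i\ne j),\qquad\Phi_{y_i}\Gamma_t-\Phi_t\Gamma_{y_i}.\tag{5.3}$$

Give $t$ weight $2$ and each $y_i$ weight $3$. Up to nonzero factors, the parts of highest weight in (5.3) are

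$$|y|^2+\varepsilon t^3,\qquad y_iy_j,\qquad t^2y_i.$$

The ideal they generate also contains each $y_i^3$, and allows us to replace $t^3$ by $-|y|^2/\varepsilon$. By induction on the weight, every polynomial is congruent modulo (5.3) to a linear combination of

$$1,\ t,\ t^2,\qquad y_i,\ ty_i,\ y_i^2,\ ty_i^2\quad(i=1,\dots,d).$$

Polynomials interpolate arbitrary data on a finite set, so (5.3) has at most $4d+3$ common zeros. A Morse function on a sphere has an even number of stationary points. The bound $4d+2$ follows.

## 6. The main result

Combining (4.5) and (5.2) with the count in [8], we have the solution of (1.2).

(6.1) THEOREM. *Let $M$ be a compact connected $C^\infty$ submanifold of a real Euclidean space, without boundary, of dimension $d\ge1$ and of any codimension. If $M$ is an ellipsoid, then $N(M)=2d+2$. Otherwise*

$$N(M)\ge4d+2,$$

*and some polynomial of degree at most two takes $4d+2$ distinct values at nondegenerate stationary points on $M$.*

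*For every $d$, equality holds for the convex hypersurfaces $M_1$ of (5.1), which come arbitrarily close to the unit sphere.*

## 7. The number of stationary points on a typical hypersurface

For a real cubic form $C$, let $h(C)$ be the least $h$ such that $C=\sum_{i=1}^hl_iq_i$, with real linear forms $l_i$ and quadratic forms $q_i$. This is the invariant of Davenport and Lewis [5], taken over $\mathbb R$. It is also the least codimension of a subspace on which $C$ vanishes.

(7.1) THEOREM. *There is an absolute constant $c>0$ such that, if $C$ is a cubic term at any point of $M$, then $N(M)\ge e^{c\,h(C)}$.*

*Proof.* Write $N=N(M)$ and $h=h(C)$. We may assume that $N$ is finite. Since $N\ge2$, we may also assume that $h$ exceeds a large absolute constant. Below, $c_1,c_2,\dots$ and $L$ are positive absolute constants.

Take affine local coordinates $u$ and $F\in\mathcal P$ with $F=C+O_4$. Rescaling $F+\delta^3q(u/\delta)$ shows that $C+q$ has at most $N$ nondegenerate stationary points in $\mathbb R^d$, for every $q$ of degree at most two. The same holds on any subspace $V$, as we see by applying (8.1) to $|u_{V^\perp}|^2+\varepsilon(C+q)$. In particular:

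(7.2) *For every linear map $G$ into the domain of $C$ and every vector $b$, the equation $\nabla(C\circ G)=b$ has at most $N$ solutions with nonsingular Jacobian.*

If $G$ is not injective there are no such solutions. Property (7.2) is preserved by linear substitutions in $C$ and by scaling.

*Step 1. Choice of coordinates.* This step is a real version of the relation between slice rank and Derksen's stable rank [7]. Write $C(x)=\frac16T(x,x,x)$, with $T$ symmetric. We use the Euclidean norm of tensors, and write $T(v)$ for the matrix $T(v,\cdot,\cdot)$. For an invertible matrix $B$ of operator norm at most $1$, put

$$T_B=T(B\cdot,B\cdot,B\cdot),\qquad J(B)=\|T_B\|\,|\det B|^{-4/h}.$$

By compactness, the restrictions of $T$ to subspaces of codimension $h-1$ have norms at least some $m>0$. If $s_1\le\dots\le s_d\le1$ are the singular values of $B$, then

$$\|T_B\|\ge ms_h^3\ge m|\det B|^{3/h}.$$

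Thus $J\to\infty$ as $\det B\to0$, and $J$ attains its minimum. At a minimizing $B$, substitute $B(I-\delta vv^T)$, with $|v|=1$, and differentiate $\log J$ at $\delta=0+$. This gives

$$3\|T_B(v)\|^2\le\frac4h\|T_B\|^2.$$

Replace $T$ by $T_B/\|T_B\|$. Let $a$ be the vector with $a_i=\sum_jT_{ijj}$, and choose a unit vector $e$ with $a\in\mathbb Re$. Restricting $T$ to $e^\perp$ lowers its squared norm by at most $3\|T(e)\|^2\le4/h$. The new vector $a$ is the restriction of $-T(e,e,\cdot)$, whose squared norm is at most $4/(3h)$. After normalizing once more we have, for $h\ge12$ and $\eta=2/h$,

$$\|T\|=1,\qquad\|T(v)\|^2\le\eta|v|^2,\qquad|a|^2\le\eta.\tag{7.3}$$

*Step 2. The derivatives at a random point.* Let $x$ be a standard Gaussian vector, and put

$$H=\nabla^2C(x)=\sum x_iT_i,\qquad g=\nabla C(x)=\tfrac12Hx,\qquad\kappa=x^THx,$$

where $T_i=(T_{ijk})_{j,k}$. By symmetry, the matrix $R=\sum T_i^2$ has entries $\operatorname{tr}T_iT_j$. By (7.3), $\operatorname{tr}R=1$ and $\operatorname{tr}R^2\le\eta$. The Gaussian moment formulas, together with $\operatorname{tr}(T_iT_j)^2\le\operatorname{tr}T_i^2T_j^2$, give

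$$\mathbb E\operatorname{tr}H^2=1,\qquad\operatorname{Var}(\operatorname{tr}H^2)\le2\eta,\qquad\mathbb E\operatorname{tr}H^4\le3\eta,$$

$$\mathbb E|g|^2=\tfrac12+\tfrac14|a|^2,\qquad\mathbb E\kappa^2=6+9|a|^2.$$

The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ gives $\operatorname{Var}|g|\le\sqrt{3\eta}$. The hypercontractive inequality $\mathbb E\kappa^4\le9^3(\mathbb E\kappa^2)^2$, valid for cubic polynomials, and the Paley–Zygmund inequality give $\mathbb P(|\kappa|\ge1)\ge(5/6)^2/9^3$.

Fix $L$ large, and then let $h$ be large. By the inequalities of Markov and Chebyshev, the event $\mathcal E$ defined by

$$1\le|\kappa|\le L,\qquad|g|^2\le\tfrac35,\qquad\operatorname{tr}H^2\ge0.95,\qquad\operatorname{tr}H^4\le L\eta\tag{7.4}$$

has probability at least $c_1$.

*Step 3. Counting solutions.* We use the area formula in the manner of a Kac–Rice computation [2], with a random subspace in place of a random form. Fix an integer $k\ge0$. Let $G=(x,G')$, where $G'$ has $k$ further independent standard Gaussian columns, and put $f=C\circ G$. Let $\rho$ be the centered Gaussian density on $\mathbb R^{k+1}$ with covariance $I/15$. By (7.2),

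$$N\ge\int|\det\nabla^2f(s)|\,\rho(\nabla f(s))\,ds.$$

Restrict the integral to the unit ball, whose volume we call $\omega_{k+1}$. Use polar coordinates, the homogeneity of $f$, and the inequality $\rho(r^2\xi)\ge\rho(\xi)$ for $r\le1$. Taking expectations and using rotational invariance in $s$, we obtain

$$N\ge\tfrac12\omega_{k+1}\,\mathbb E\big[\,|\det G^THG|\,\rho(G^Tg)\big].\tag{7.5}$$

Fix $x\in\mathcal E$. Then $G^Tg=(\kappa/2,G'^Tg)$, and

$$\det G^THG=\kappa\det G'^TSG',\qquad S=H-4gg^T/\kappa.$$

The expectation of $\rho(G^Tg)$ over $G'$ is

$$(15/2\pi)^{1/2}e^{-15\kappa^2/8}\big[2\pi(\tfrac1{15}+|g|^2)\big]^{-k/2}\ge c_2(4\pi/3)^{-k/2}.$$

Weighted by $\rho(G^Tg)$ and normalized, the columns of $G'$ are independent centered Gaussian vectors with covariance $\Omega=(I+15gg^T)^{-1}$. Under this law the Cauchy–Binet formula shows that $\det G'^TSG'$ has mean $k!\,e_k(K)$. Here $K=\Omega^{1/2}S\Omega^{1/2}$, and $e_k(K)$ is the $k$th elementary symmetric function of its eigenvalues. Note that $K$ does not depend on $k$.

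The duplication formula for the gamma function gives

$$\tfrac12\omega_{k+1}\,k!\,(4\pi/3)^{-k/2}=3^{k/2}\,\Gamma(k/2+1)/(k+1).$$

Hence (7.5) implies

$$\mathbb E\big[1_{\mathcal E}|e_k(K)|\big]\le\frac{N(k+1)3^{-k/2}}{c_2\,\Gamma(k/2+1)}\le c_3N\frac{(2/5)^{k/2}}{\Gamma(k/2+1)}.\tag{7.6}$$

*Step 4. Summation.* A single $e_k(K)$ may be small through cancellation. We avoid this by evaluating their generating polynomial on the imaginary axis; compare Tao [13]. For $r\ge0$,

$$\sum_{k\ge0}r^k/\Gamma(k/2+1)=e^{r^2}(1+\operatorname{erf}r)\le2e^{r^2}.$$

Multiplying (7.6) by $\theta^k$, $\theta>0$, and summing, we find

$$\mathbb E\big[1_{\mathcal E}|\det(I+i\theta K)|\big]\le2c_3Ne^{2\theta^2/5}.\tag{7.7}$$

The matrices $K$ and $H$ have the same compression $H'$ to $g^\perp$. Singular values do not increase under compression. On $\mathcal E$, for large $h$, we have $\operatorname{tr}H'^4\le L\eta$ and $\operatorname{tr}H'^2\ge0.95-2\sqrt{L\eta}\ge0.9$. Since $\log(1+r)\ge r-r^2/2$ for $r\ge0$,

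$$\log|\det(I+i\theta K)|\ge\tfrac12\operatorname{tr}\log(I+\theta^2H'^2)\ge0.45\,\theta^2-\tfrac14L\eta\theta^4.$$

Insert this in (7.7), and take $\theta^2=1/(10L\eta)$. We get $N\ge c_4\exp(h/(800L))$, which proves (7.1).

(7.8) COROLLARY. *Among compact connected smooth hypersurfaces without boundary in $\mathbb R^{d+1}$, those with $N(M)\ge e^{cd/2}$ contain a set which is open in the $C^3$ topology and dense in the $C^\infty$ topology.*

*Proof.* Near any point write $M$ as a graph $z=Q(u)+C(u)+O_4$, with $Q$ quadratic and $C$ cubic. Then $C$ is the cubic term of $z-Q$. The condition that at some point $\nabla C$ have no nonzero complex zero is open and dense in the stated senses. It implies $h(C)\ge d/2$, since the gradient of $\sum l_iq_i$ vanishes at every common zero of the $l_i$ and $q_i$.

We have not tried to optimize $c$. Apart from its value, however, the exponent in (7.1) is of the best possible order. The hypersurface $M_k$ of (5.1) has $x_1^3+\dots+x_k^3$ as a cubic term at $(0,\dots,0,1)$, and for this form $k/2\le h\le k$. The Lagrange equations on $M_k$, in the unknowns $(x,\lambda)$, comprise $k$ of bidegree $(2,1)$, $n-k$ of bidegree $(1,1)$, and one of bidegree $(3,0)$. By Bézout's theorem in $\mathbb P^n\times\mathbb P^1$, the number of isolated solutions is at most the coefficient of $\alpha^n\beta$ in

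$$3\alpha(2\alpha+\beta)^k(\alpha+\beta)^{n-k}.$$

Therefore

$$e^{ck/2}\le N(M_k)\le3n\,2^k,$$

and $\log N(M_k)$ is of the order of $h$ whenever $k\ge\log n$.

## 8. Lemmas on perturbation and contact

We collect here the standard tools used above. A connected submanifold of stationary points is *nondegenerate* if the Hessian is nonsingular in the transversal directions.

(8.1) LEMMA. (i) *A nondegenerate stationary point persists under $C^2$-small perturbations.*

(ii) *For a smooth function $f$ on a submanifold of $\mathbb R^n$, the function $f+l$ is a Morse function for almost every linear $l$. Finitely many nondegenerate stationary points can be given distinct values by adding an arbitrarily small $l$.*

(iii) *Let $Z$ be a nondegenerate stationary manifold of $f$. For small $\varepsilon\ne0$, the function $f+\varepsilon g$ has a nondegenerate stationary point near any given one of $g|_Z$.*

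*Proof.* Part (i) is the implicit function theorem. The first assertion of (ii) follows from Sard's theorem. The second holds because the gradient of a stationary value with respect to $l$ is the stationary point itself. For (iii), eliminate the transversal variables by the implicit function theorem. There remains a constant plus $\varepsilon(g|_Z+O(\varepsilon))$, to which (i) applies.

A *trap* for $f$ is a nonempty relatively compact open set $W$ such that the maximum of $f$ on $\overline W$, or else its minimum, is not attained on $\partial W$.

(8.2) LEMMA. *A trap for $f$ is a trap for every function uniformly near $f$. If $f$ has $j$ disjoint traps and $r$ nondegenerate stationary points outside their closures, then some small linear perturbation of $f$ is a Morse function with at least $r+j$ stationary points.*

*Proof.* The first assertion is immediate. Every trap contains a local extremum, so the second follows from (8.1).

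Each relatively compact component of $\{f\ne0\}$ contains a trap, namely its part where $|f|>a$, for small $a>0$. Thus, if $\Phi_\delta\to F$ and $F$ takes both signs on $M$, we gain two stationary points in addition to those which tend to zeros of $F$.

(8.3) LEMMA. *Let $f_p(x)$ be smooth in $(p,x)$, and let $f_p=O_k$ at $p$ for every $p$, where $k\ge1$. Let $P$ be the Taylor form of degree $k$ of $f_{p_0}$ at $p_0$. Then the derivative with respect to $p$, at $p_0$ and in the direction $v$, satisfies $\dot f=-\partial_vP+O_k$.*

*Proof.* In a fixed chart, write $f_p(x)=\sum_{|\alpha|=k}r_\alpha(p,x)(x-p)^\alpha$ with smooth $r_\alpha$, and differentiate.

(8.4) LEMMA. *Let $P(y)$ be a real form of positive degree in at least two variables, and let $j\ge1$. If $|y|^{2j}$ divides every first derivative of $P$, then $|y|^{2j+2}$ divides $P$.*

*Proof.* Euler's identity gives $P=|y|^{2j}P_1$. On differentiating, we see that $|y|^2$ divides each $y_iP_1$. Since $|y|^2$ is irreducible over $\mathbb R$, it divides $P_1$.

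(8.5) LEMMA. *Call a second-degree polynomial $F$ in at least two variables, and its quadric, of* convex type *if at some zero of $F$ we have $dF\ne0$ and $d^2F$ is definite on $\ker dF$. Then the same holds at every zero, and any compact component of $\{F=0\}$ is an ellipsoid.*

*Proof.* Completing squares gives affine coordinates in which $\pm F=|u|^2-z+cz^2$. The quadric is an ellipsoid, an elliptic paraboloid, or a hyperboloid of two sheets, according as $c>0$, $c=0$, or $c<0$.
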